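\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\id}{{\rm id}}
\newcommand{\Hyp}{$\mathbf{(H_{s,\ell})}$}
\let\eps\varepsilon

\title{The sharp uniqueness threshold for Cournot-Nash equilibria with non-symmetric attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study games with a continuum of players in $\R^d$, $d\ge2$, with a quadratic transport cost, power congestion and a convolution interaction. If the kernel is even and $s$-convex, the game has a potential and a single equilibrium. We prove that uniqueness persists in all these games, under all perturbations of the kernel with Hessian bounded by $\ell$, if and only if $C_d\,\ell\le 1+s$. For $d\ge3$, $C_d$ is the mean distance between two points of the unit sphere; in the plane it is strictly larger. In $\R^3$, for instance, convex kernels of condition number at most $7$ give a unique equilibrium however strong the interaction, and $7$ is optimal. The corresponding threshold for an iterate of the best-reply map to be a contraction is $3+2\sqrt2$ in every dimension $d\ge2$.
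\end{abstract}

\section{Introduction}

In the games with a continuum of players which go back to Aumann~\cite{Aumann}, Schmeidler~\cite{Schmeidler} and Mas-Colell~\cite{MasColell}, an agent of type $x$ picks an action $y$, and the other agents matter to her only through the distribution $\nu$ of their actions. The types have a given law $\mu$. A Cournot-Nash equilibrium is a joint law of types and actions under which almost nobody wishes to deviate. Fixed-point theorems give equilibria in great generality, but say nothing about their number.
\smallskip

Consider agents who like to stay near their type, dislike crowded places, and pay $W(y-z)$ for differing from an agent who plays $z$. A convex kernel $W$ expresses a taste for conformity. It need not be even: lagging behind the others may cost more than being ahead of them. When $W$ is even, the game has a potential, and Blanchet and Carlier~\cite{BCpot} obtain uniqueness from its convexity along generalised geodesics. For non-symmetric kernels, they prove uniqueness in~\cite{BC} either under the monotonicity condition of Lasry and Lions~\cite{LL} or, without congestion, for a sufficiently weak interaction, by showing that the best-reply map is a contraction. This suggests a question. \emph{Exactly how large a non-symmetric perturbation can the potential game bear before uniqueness is lost, and does the interaction have to be weak at all?}
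\smallskip

We show that if the symmetric kernel is $s$-convex and the Hessian of the perturbation is bounded by $\ell$, the necessary and sufficient condition is $C_d\,\ell\le1+s$. Here $C_d$ is the best constant in the inequality
\begin{equation}\label{ineq}
\E\big[\,|g|\,|g-g'|\,\big]\le C_d\,\E|g|^2
\end{equation}
for bounded, independent and identically distributed vectors $g,g'$ of $\R^d$. We compute $C_d$ for $d\ge3$, for instance $C_3=4/3$, and reduce $C_2$ to a one-dimensional problem. Since $s$ and $\ell$ may grow together, the interaction can be arbitrarily strong.
\smallskip

Since~\cite{BC}, other sufficient conditions for uniqueness have appeared in Mean-Field Games, notably displacement monotonicity~\cite{Ahuja,GMMZ} and the conditions of Graber and M\'esz\'aros~\cite{GM} on the best-reply map. A convolution is displacement monotone only if its kernel is even up to a linear term, see Section~\ref{strength}. We recover monotonicity by changing the scalar product, an idea which goes back to Rosen~\cite{Rosen}, and then prove that the resulting condition cannot be improved. Harks~\cite{Harks} has a converse in a similar spirit for atomic congestion games. The closest relative of~\eqref{ineq} that we know is due to Buja, Logan, Reeds and Shepp~\cite{BLRS}. They maximise $\E|g-g'|$ for a given $\E|g|^2$, and also find that the sphere is optimal precisely when $d\ge3$.
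\smallskip

Section~\ref{model} describes the game and derives a variational inequality. Section~\ref{constant} deals with the constant $C_d$. We prove uniqueness and existence below the threshold in Section~\ref{below}, and build a continuum of equilibria above it in Section~\ref{above}. Section~\ref{strength} treats interactions of arbitrary strength and the best-reply iteration, which may cycle even though the equilibrium is unique.
\smallskip

{\bf Notations:} We write $T_\#\mu$ for the image of $\mu$ by $T$, $\Pi(\mu,\nu)$ for the set of plans with marginals $\mu$ and $\nu$, and $\W_p$ for the Wasserstein distances. Matrices carry the operator norm. Maps on the type space are viewed as random variables under $\mu$. A prime denotes an independent copy, and $\bar h:=\E h$.

\section{The convolution case: a variational inequality}\label{model}

Throughout, $d\ge2$ and $\mu$ is an absolutely continuous probability measure on $\R^d$ with compact support $X$. An agent of type $x$ who plays $y$ pays
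\[
\tfrac12|x-y|^2+\V[\nu](y),\qquad \V[\nu](y):=f(\nu(y))+W*\nu(y),\qquad f(t):=\tau t^\alpha,
\]
where $\alpha>0$ and $\tau\ge0$. There is no congestion term if $\tau=0$. Given $s\ge0$ and $\ell>0$, we consider the assumption
\smallskip

\noindent\Hyp: $W(z)=\frac s2|z|^2+\Phi(z)+\Psi(z)$, where $\Phi,\Psi\in\mathcal C^2(\R^d)$, $\Phi$ is even and convex, and $\|D^2\Psi\|\le\ell$ on $\R^d$.
\smallskip

The action space is $Y=\R^d$, except when we explicitly take a convex body instead. Let $\D$ be the set of compactly supported probability measures on $Y$ which, if $\tau>0$, have a density in $L^{1+\alpha}$. The following definition is that of~\cite{BC}.

\begin{defi}[Cournot-Nash equilibrium]
A plan $\gamma\in\Pi(\mu,\nu)$ with $\nu\in\D$ is an \emph{equilibrium} if there is $\varphi\in\mathcal C(X)$ such that
\begin{equation}\label{equil}
\tfrac12|x-y|^2+\V[\nu](y)\ge\varphi(x)\quad\text{for a.e. $y\in Y$ and all $x\in X$,}
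\end{equation}
with equality $\gamma$-a.e.
\end{defi}

When $\tau=0$, \eqref{equil} holds for every $y$ by continuity. Set $\F[\nu]:=\frac{\tau}{1+\alpha}\int\nu^{1+\alpha}$, with $\F=0$ if $\tau=0$. We use two classical facts. First, the optimal plan from $\mu$ to $\nu$ for the quadratic cost is unique, and is induced by the only gradient of a convex function which sends $\mu$ to $\nu$, the Brenier map~\cite{Brenier}. Second, if $T$ and $Z$ are Brenier maps, then
\begin{equation}\label{geod}
\F[((1-t)T+tZ)_\#\mu]\le(1-t)\F[T_\#\mu]+t\F[Z_\#\mu],\qquad t\in[0,1].
\end{equation}
This is McCann's convexity~\cite{McCann} along generalised geodesics, see~\cite[Proposition~9.3.9]{AGS}. For a bounded map $T$, define
\[
\A(T)(x):=T(x)-x+\int_X\nabla W(T(x)-T(x'))\dd\mu(x').
\]

\begin{lem}[Variational inequality]\label{VI}
An equilibrium $\gamma\in\Pi(\mu,\nu)$ is induced by the Brenier map $T$ from $\mu$ to $\nu$. If $Z$ is a Brenier map with $Z_\#\mu\in\D$, then
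\[
\E[\A(T)\cdot(T-Z)]\le\F[Z_\#\mu]-\F[\nu].
\]
\end{lem}

\begin{proof}
Let $\rho\in\D$ and $\eta\in\Pi(\mu,\rho)$. Integrate~\eqref{equil} against $\eta$ and against $\gamma$. Since $\int f(\nu)\dd(\rho-\nu)\le\F[\rho]-\F[\nu]$, we get
\[
\int\Big(\tfrac12|x-y|^2+W*\nu(y)\Big)\dd(\eta-\gamma)+\F[\rho]-\F[\nu]\ge0.
\]
The choice $\rho=\nu$ shows that $\gamma$ is optimal. Now take the plan $\eta$ induced by $(1-t)T+tZ$, use~\eqref{geod}, divide by $t$ and let $t\to0^+$.
\end{proof}

To compare two bounded maps $T_1$ and $T_2$, we remove a fraction of the mean from their difference. Set
\begin{equation}\label{defg}
\theta:=\frac{s}{1+s},\qquad h:=T_1-T_2,\qquad g:=h-\theta\bar h,\qquad z_i:=T_i-T_i'.
\end{equation}
Then $h+s(h-\bar h)=(1+s)g$ and $z_1-z_2=g-g'$. As $\nabla\Phi$ is odd, exchanging the two copies in the term containing $\Phi$ gives
\begin{equation}\label{key}
\begin{split}
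\E[(\A(T_1)-\A(T_2))\cdot g]={}&(1+s)\E|g|^2+\E[(\nabla\Psi(z_1)-\nabla\Psi(z_2))\cdot g]\\
&+\tfrac12\E[(\nabla\Phi(z_1)-\nabla\Phi(z_2))\cdot(z_1-z_2)].
\end{split}
\end{equation}
The last term is non-negative, and the one before is at least $-\ell\,\E[|g||g-g'|]$. This is how~\eqref{ineq} enters.

\section{The value of the constant}\label{constant}

Let $\omega$ be uniformly distributed on the unit sphere of $\R^d$, and
\[
m_d:=\E|\omega-\omega'|=\frac{2^{d-1}\,\Gamma(d/2)^2}{\sqrt\pi\;\Gamma(d-1/2)}.
\]
Thus $m_2=4/\pi$, $m_3=4/3$, and $m_d$ increases to $\sqrt2$, see e.g.~\cite{DTX}. The choice $g=\omega$ and the Cauchy-Schwarz inequality give
\[
1<m_d\le C_d\le\sqrt2.
\]

\subsection{Reduction to rotation-invariant laws}

Set $K(a,b):=(|a|+|b|)\,|a-b|$, so that $2\,\E[|g||g-g'|]=\E K(g,g')$. The next proof uses positive definite kernels in the manner of Schoenberg~\cite{Schoenberg}.

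\begin{lem}[Symmetrisation]\label{sym}
Let $\rho$ be a compactly supported probability measure on $\R^d$, and let $\rho^*$ be its average over all rotations. Then
\[
\iint K\dd\rho\dd\rho\le\iint K\dd\rho^*\dd\rho^*,
\]
with equality only if $\rho=\rho^*$.
\end{lem}

\begin{proof}
The measure $\sigma:=\rho-\rho^*$ vanishes on radial functions, among them $a\mapsto\int K(a,b)\dd\rho^*(b)$. The left-hand side minus the right-hand side therefore equals $\iint K\dd\sigma\dd\sigma$.

Put $\hat a:=(|a|,a)\in\R^{d+1}$. Then $\hat a\cdot\hat b\ge0$ and $|a-b|^2=(|a|+|b|)^2-2\,\hat a\cdot\hat b$. The Taylor series of $\sqrt{1-u}$ converges uniformly on $[0,1]$, and yields
\begin{equation}\label{series}
K(a,b)=(|a|+|b|)^2-\hat a\cdot\hat b-\sum_{n\ge2}c_n\frac{(\hat a\cdot\hat b)^n}{(|a|+|b|)^{2n-2}},\qquad c_n>0,
\end{equation}
locally uniformly, the fractions being $0$ at $a=b=0$. Integrate against $\sigma\otimes\sigma$. The term $(|a|+|b|)^2$ gives $0$, and $\hat a\cdot\hat b$ gives $|\int\hat a\dd\sigma|^2$. The $n$-th fraction gives
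\[
\frac1{(2n-3)!}\int_0^\infty t^{2n-3}\Big|\int e^{-t|a|}\,\hat a^{\otimes n}\dd\sigma(a)\Big|^2\dd t\ge0.
\]
Hence $\iint K\dd\sigma\dd\sigma\le0$. In case of equality, letting $t\to0$ shows that $\int\hat a^{\otimes n}\dd\sigma=0$ for all $n\ge2$. All the moments of $|a|^2\sigma$ then vanish. So $\sigma$ is carried by the origin, and $\sigma=0$ since it has zero mass.
\end{proof}

It is thus enough to consider $g=r\omega$, with $r\ge0$ independent of $\omega$. With $\xi:=|\omega-\omega'|/2$, we then have
\begin{equation}\label{radial}
K(g,g')=(r+r')\sqrt{(r+r')^2\xi^2+(r-r')^2(1-\xi^2)},
\end{equation}
and the density of $\xi$ on $(0,1)$ is proportional to $\xi^{d-2}(1-\xi^2)^{(d-3)/2}$.

\subsection{Dimension three and higher}

\begin{thm}[The sphere is extremal]\label{Cd}
If $d\ge3$, then $C_d=m_d$.
\end{thm}

\begin{proof}
By~\eqref{radial} and the concavity of the square root,
\[
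K(g,g')\le(r+r')^2\,\xi+(r-r')^2\,\frac{1-\xi^2}{2\xi}.
\]
The function $\xi^{d-2}(1-\xi^2)^{(d-1)/2}$ vanishes at $0$ and $1$. Integrating its derivative gives
\[
\E\,\frac{1-\xi^2}{2\xi}=\frac{d-1}{2(d-2)}\,\E\xi\le\E\xi=\frac{m_d}2.
\]
Hence $\E K(g,g')\le\frac{m_d}{2}\,\E[(r+r')^2+(r-r')^2]=2m_d\,\E r^2$.
\end{proof}

\subsection{The planar case}

Let $e(v):=\int_0^{\pi/2}(\sin^2t+v\cos^2t)^{1/2}\dd t$ for $v\in[0,1]$.

\begin{thm}[The circle is not extremal]\label{C2}
We have
\[
C_2=\sup_r\ \frac1{\pi\,\E r^2}\,\E\Big[(r+r')^2\,e\Big(\frac{(r-r')^2}{(r+r')^2}\Big)\Big],
\]
where $r$ ranges over bounded non-negative random variables which are not a.s.\ zero. Moreover, $4/\pi<1.2799<C_2<1.2884$.
\end{thm}

\begin{proof}
The formula follows from Lemma~\ref{sym} and~\eqref{radial}, since $\xi=\sin t$ with $t$ uniform on $[0,\pi/2]$. The complete elliptic integrals of parameter $0.95$ are $\mathbf K=2.908337\ldots$ and $\mathbf E=1.060473\ldots$, see~\cite[Table~17.1]{AS}. We have $e(1/20)=\mathbf E$ and $e'(1/20)=(\mathbf K-\mathbf E)/1.9$. The function $e$ is concave, so its tangent at $1/20$ gives
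\[
e(v)\le1.0119+0.973\,v\le1.0119\,(1+v).
\]
Therefore $C_2\le1.0119\cdot4/\pi<1.2884$. For the lower bound, let $\delta^2=1/20$ and let $r=1\pm\delta$ with probability $(1\mp\delta)/2$. The quotient then equals $\frac2\pi(1-\delta^2+e(\delta^2))>1.2799$.
\end{proof}

We do not have a closed form for $C_2$.

\section{Below the threshold: uniqueness and existence}\label{below}

\begin{thm}[Uniqueness of the equilibrium]\label{uniq}
If \Hyp{} holds and $C_d\,\ell\le1+s$, then there is at most one equilibrium.
\end{thm}

\begin{proof}
Let $T_1$ and $T_2$ induce two equilibria, and use the notations~\eqref{defg}. A translate of a Brenier map is a Brenier map, and $\F$ is invariant under translations. We apply Lemma~\ref{VI} to $T_1$ with $Z=T_2+\theta\bar h$, and to $T_2$ with $Z=T_1-\theta\bar h$. The sum of the two inequalities is $\E[(\A(T_1)-\A(T_2))\cdot g]\le0$. By~\eqref{key},
\begin{equation}\label{chain}
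(1+s)\E|g|^2\le-\E[(\nabla\Psi(z_1)-\nabla\Psi(z_2))\cdot g]\le\ell\,\E[|g||g-g'|]\le C_d\,\ell\,\E|g|^2.
\end{equation}
If $g=0$ a.s., then $(1-\theta)\bar h=0$, so $h=0$ and we are done.

Otherwise $C_d\,\ell=1+s$, and equality holds throughout~\eqref{chain}. By Lemma~\ref{sym}, the law of $g$ is rotation-invariant, so its support contains a sphere of some radius $R>0$ centred at $0$. Let $\Sigma$ be the compact support of the law of $(T_1,T_2)$, and regard $g$ as a continuous function on $\Sigma$. By continuity,
\begin{equation}\label{sat}
(\nabla\Psi(z_1)-\nabla\Psi(z_2))\cdot g=-\ell\,|g|\,|g-g'|\quad\text{on all of }\Sigma\times\Sigma.
\end{equation}
By compactness, there are points $p_n\to p_\infty$ in $\Sigma$ at which $g$ takes values $g_n\ne g_\infty$, all of norm $R$. For the pairs $(p_n,p_\infty)$ and $(p_\infty,p_n)$, both $z_1$ and $z_2$ tend to $0$. With $B:=D^2\Psi(0)$ and $\delta_n:=|g_n-g_\infty|$, \eqref{sat} thus gives
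\[
B(g_n-g_\infty)\cdot g_n=-\ell R\,\delta_n+o(\delta_n),\qquad B(g_\infty-g_n)\cdot g_\infty=-\ell R\,\delta_n+o(\delta_n).
\]
The left-hand sides add up to $O(\delta_n^2)$, which is a contradiction.
\end{proof}

When $s=0$, the proof uses no translation. The condition $C_d\,\ell\le1$ therefore gives uniqueness on any convex body $Y$ as well.

\begin{thm}[Existence of the equilibrium]\label{exist}
If \Hyp{} holds and $C_d\,\ell<1+s$, then there is exactly one equilibrium.
\end{thm}

\begin{proof}
We first take for $Y$ the closed ball of radius $R\ge1+s$ centred at $0$. By~\cite[Theorems~2.2 and~6.2]{BC}, this game has an equilibrium if $\tau=0$, or if $\tau>0$ and $\mu$ is equivalent to the Lebesgue measure on a ball. For $\tau>0$ and a general $\mu$, approximate $\mu$ by such measures $\mu_n$ on a fixed ball. The corresponding equilibria satisfy
\[
f(\nu_n(y))=\Big(\max_x\big\{\varphi_n(x)-\tfrac12|x-y|^2\big\}-W*\nu_n(y)\Big)_+\quad\text{a.e.}
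\]
These functions are equi-Lipschitz on $Y$, and uniformly bounded since $\nu_n$ has mass one. Along a subsequence the densities and the costs converge uniformly, and the plans converge weakly to an equilibrium for $\mu$.

Let $T_1$ induce an equilibrium on this ball, and let $\nu:={T_1}_\#\mu$. We look for bounds independent of $R$. Let $T_2$ be the Brenier map onto the uniform measure on the unit ball, and use the notations~\eqref{defg}. As $\bar h=\bar T_1$ and $1+\theta R\le R$, the map $Z=T_2+\theta\bar h$ is admissible in Lemma~\ref{VI}. With~\eqref{key}, we obtain
\begin{multline*}
(1+s-C_d\ell)\,\E|g|^2+\tfrac12\E[(\nabla\Phi(z_1)-\nabla\Phi(z_2))\cdot(z_1-z_2)]+\F[\nu]\\
\le\F[{T_2}_\#\mu]-\E[\A(T_2)\cdot g].
\end{multline*}
This bounds $\E|g|^2$, and then $\E|T_1|^2$, $\F[\nu]$ and $\E[\nabla\Phi(z_1)\cdot(z_1-z_2)]$. Since $|z_2|\le2$ and $\Phi$ is convex and minimal at $0$,
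\[
|\nabla\Phi(z_1)|\le\nabla\Phi(z_1)\cdot(z_1-z_2)+\max_{|z|\le3}\Phi(z)-\Phi(0).
\]
Consequently $\int\big(|y|+|\nabla W*\nu|+f(\nu)\big)\dd\nu\le M$, with $M$ independent of $R$.

Pick $y_0\in Y$ at which this integrand is at most $M$ and~\eqref{equil} holds. The function $y\mapsto\frac12|x-y|^2+W*\nu(y)$ is $(1+s-\ell)$-convex, with $1+s-\ell>0$, and its gradient at $y_0$ is bounded. So there is $R_0$, independent of $R$, such that for $|y|>R_0$ and $x\in X$,
\[
\tfrac12|x-y|^2+W*\nu(y)>\tfrac12|x-y_0|^2+W*\nu(y_0)+M\ge\varphi(x).
\]
For $R>R_0$, \eqref{equil} therefore holds on the whole of $\R^d$.
\end{proof}

\section{Above the threshold: a continuum of equilibria}\label{above}

We shall split the population into distant clusters, so that each ordered pair of clusters sees its own part of the kernel. The Hessian can be prescribed independently on these parts.

\begin{lem}[Prescribing the Hessian]\label{glue}
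Let $r>0$ and $0<\ell'<\ell$. There is $L\ge r+1$ with the following properties, for every family of points $z_a$ at mutual distances at least $3L$.
\begin{itemize}
\item[(a)] Given symmetric matrices $B_a$ with $\|B_a\|\le\ell'$, there is a smooth $\Psi$ with $\|D^2\Psi\|\le\ell$ and $\nabla\Psi(z_a+v)=B_av$ for $|v|\le r$.
\item[(b)] Let the family be finite and invariant under $z\mapsto-z$. Given positive semi-definite matrices $S_a$ which agree at opposite points, there is a smooth even convex $\Phi$ with $D^2\Phi(z_a+v)=S_a$ for $|v|\le r$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\zeta:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. The logarithmic cut-off $\chi(v):=\zeta(\eta\log(|v|/r))$ satisfies $|v||\nabla\chi|+|v|^2\|D^2\chi\|=O(\eta)$. For small $\eta>0$, the Hessian of $\frac12\chi(v)\,B_av\cdot v$ thus has norm at most $\ell$, and $L:=re^{1/\eta}\ge r+1$. Centred at the points $z_a$, these functions have disjoint supports, and we let $\Psi$ be their sum.

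For (b), consider the even convex function
\[
\max_a\Big\{\tfrac12S_a(z-z_a)\cdot(z-z_a)+N\big(|z|^2-|z-z_a|^2\big)\Big\}.
\]
For large $N$, the index $a$ achieves the maximum when $|z-z_a|\le r+1$. It remains to convolve with an even mollifier supported in the unit ball.
\end{proof}

The symmetric kernel $\Phi$ will serve to turn an inequality between averages into an exact balance of forces on each cluster. This is where $d\ge2$ matters.

\begin{lem}[Balancing by reciprocal forces]\label{forces}
Let $g_1,\dots,g_n$ be distinct points of $\R^d$, not all on a line. Let $q_i\in\R^d$ satisfy $\sum_iq_i=0$ and $\sum_iq_i\cdot g_i>0$. Then there are positive semi-definite matrices $P_{ij}=P_{ji}$ such that
\[
\sum_{j\ne i}P_{ij}(g_i-g_j)=q_i\quad\text{for all }i.
\]
\end{lem}

\begin{proof}
Consider the families of vectors $p_{ij}=-p_{ji}$ with $p_{ij}\cdot(g_i-g_j)>0$ for $i\ne j$. The corresponding vectors $(\sum_{j}p_{ij})_i$ form an open convex cone in the space $H:=\{u\in(\R^d)^n:\sum_iu_i=0\}$. If $q$ lies in this cone, we take
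\[
P_{ij}:=\frac{p_{ij}\otimes p_{ij}}{p_{ij}\cdot(g_i-g_j)}.
\]
If not, there is $u\in H\setminus\{0\}$ with $\sum_iu_i\cdot q_i\le0$ and $\sum_{i<j}p_{ij}\cdot(u_i-u_j)\ge0$ for all these families. This forces $u_i-u_j=t_{ij}(g_i-g_j)$ with $t_{ij}\ge0$. Summing around a non-degenerate triangle shows that its three coefficients are equal. Fix such a triangle, with coefficient $t$. Any other point forms a non-degenerate triangle with one of its sides, so $u_i-tg_i$ does not depend on $i$. As $u\in H\setminus\{0\}$, we have $t>0$. Then $\sum_iu_i\cdot q_i=t\sum_ig_i\cdot q_i>0$, a contradiction.
\end{proof}

\begin{thm}[Sharpness of the threshold]\label{sharp}
Assume that $C_d\,\ell>1+s$, and let $\tau\ge0$ and $\alpha>0$ be arbitrary. There are a smooth $W$ satisfying \Hyp{} and a measure $\mu$ with bounded density for which the game has a continuum of equilibria, with distinct action distributions. If $m_d\,\ell>1+s$, which is automatic for $d\ge3$, one can take $\Phi=0$.
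\end{thm}

\begin{proof}
Since $C_d\ge m_d>1$, we may decrease $\ell$ so that $\ell<1+s$, and then choose $\ell'<\ell$ which still satisfies the assumption.
\smallskip

\emph{Step 1: a singular linear system.} We look for weights $w_i>0$ of sum one, non-zero vectors $g_i$, and matrices $A_{ij}=s\,\id+S_{ij}+B_{ij}$ such that
\begin{equation}\label{sing}
g_i+\sum_jw_jA_{ij}(g_i-g_j)=0\quad\text{for all }i.
\end{equation}
Here $S_{ij}=S_{ji}$ must be positive semi-definite, $B_{ij}$ symmetric of norm at most $\ell'$, and $S_{ii}=B_{ii}=0$.

By Lemma~\ref{sym}, some rotation-invariant law satisfies $\ell'\,\E[|g||g-g'|]>(1+s)\E|g|^2$. By approximation, so does an even, finitely supported law $\sum_iw_i\delta_{g_i}$ whose atoms are non-zero and not all on a line. Let $U_i:=\sum_jw_j|g_i-g_j|$. For $i\neq j$, let $R_{ij}$ be a reflection, or the identity, which sends $(g_i-g_j)/|g_i-g_j|$ to $-g_i/|g_i|$. With $B_{ij}:=\ell'R_{ij}$, \eqref{sing} reads
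\[
\sum_jw_iw_jS_{ij}(g_i-g_j)=q_i:=w_i\Big(\frac{\ell'U_i}{|g_i|}-1-s\Big)g_i.
\]
We have $\sum_iq_i=0$ by evenness, and $\sum_iq_i\cdot g_i>0$ by the choice of the law. Lemma~\ref{forces} provides the $S_{ij}$.

If $m_d\,\ell'>1+s$, we take instead an even finite law on the unit sphere, so close to the uniform one that $\ell'U_i>1+s$ for all $i$. Then $B_{ij}:=(1+s)R_{ij}/U_i$ and $S_{ij}:=0$ solve~\eqref{sing}.
\smallskip

\emph{Step 2: the clusters and the kernel.} Fix $0<\eps<1+s-\ell$. If $\tau>0$, define a density $\rho_i$ by
\[
f(\rho_i(v))=\big(c_i-\tfrac\eps2|v|^2\big)_+,
\]
where $c_i$ is chosen so that $\rho_i$ has mass $w_i$. If $\tau=0$, let $\rho_i$ be constant on the unit ball, with mass $w_i$. Choose $r_0$ such that all the $\rho_i$ vanish for $|v|>r_0$, and let $L$ be given by Lemma~\ref{glue} for $r=2r_0+1$.

Put $y_i:=3L\,2^ie_1$, where $e_1$ is a unit vector. The integers $2^i-2^j$, $i\ne j$, are distinct and non-zero, so the lemma applies to the points $y_i-y_j$ and $0$. It gives a smooth $W$ which satisfies \Hyp{} and
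\[
D^2W(y_i-y_j+v)=A_{ij}\quad\text{for }|v|\le r.
\]
If all the $S_{ij}$ vanish, we take $\Phi=0$.
\smallskip

\emph{Step 3: moving the clusters.} For $2|t|\max_i|g_i|<1$, set
\[
\nu^t:=\sum_i\rho_i(\,\cdot-y_i-tg_i),\qquad G^t(y):=\tfrac12|y|^2+\V[\nu^t](y).
\]
The clusters are disjoint. If $\tau>0$, $f(\nu^t)$ is thus the maximum of $0$ and of finitely many quadratic functions with Hessian $-\eps\,\id$. In all cases $G^t$ is $(1+s-\ell-\eps)$-convex. For $v$ in the interior of the support of $\rho_i$, \eqref{sing} gives
\[
\nabla G^t(y_i+tg_i+v)-\nabla G^0(y_i+v)=t\Big(g_i+\sum_jw_jA_{ij}(g_i-g_j)\Big)=0.
\]
Hence $\mu:=(\nabla G^t)_\#\nu^t$ does not depend on $t$. It has a bounded density, because $\nabla G^0$ is affine and invertible on each cluster. Finally, if $x=\nabla G^t(y)$, then $y$ minimises $z\mapsto G^t(z)-x\cdot z$ by convexity, so $y$ is an optimal action for the type $x$. Each plan $(\nabla G^t,\id)_\#\nu^t$ is therefore an equilibrium.
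\end{proof}

\section{Interactions of arbitrary strength}\label{strength}

\subsection{The critical condition number}

Let $\kappa>1$. We say that $W\in\mathcal C^2(\R^d)$ has condition number at most $\kappa$ if $\lambda\,\id\le D^2W\le\kappa\lambda\,\id$ on $\R^d$ for some $\lambda>0$. This property is unchanged when $W$ is multiplied by a positive constant. It amounts to \Hyp{} with
\[
\Phi=0,\qquad s=\tfrac12\lambda(\kappa+1),\qquad\ell=\tfrac12\lambda(\kappa-1).
\]
Theorem~\ref{exist}, and Theorem~\ref{sharp} with $\lambda$ large, give the following.

\begin{coro}[Uniqueness without smallness]\label{pinch}
Fix $\tau\ge0$ and $\alpha>0$. If $\kappa\le(C_d+1)/(C_d-1)$, every game whose kernel has condition number at most $\kappa$ has exactly one equilibrium. If $\kappa>(m_d+1)/(m_d-1)$, some such game has a continuum of equilibria.
\end{coro}

For $d\ge3$ the two bounds coincide by Theorem~\ref{Cd}. Their common value is $7$ for $d=3$, and it decreases to $3+2\sqrt2$ as $d\to\infty$. For $d=2$ the corollary only locates the critical condition number between $7.9$ and $8.4$.

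These games satisfy neither of the two usual monotonicity conditions. For the Lasry-Lions condition, let $\nu_2$ be a translate of $\nu_1$. As the translation grows, $\int(\V[\nu_1]-\V[\nu_2])\dd(\nu_1-\nu_2)$ tends to $-\infty$. Displacement monotonicity of $W*\nu$ means that $\E[(\nabla W(z_1)-\nabla W(z_2))\cdot h]\ge0$ for all $T_1,T_2$. Adding a constant vector to $T_1$ does not change $z_1$, so $\E\nabla W(T-T')$ cannot depend on $T$. Two-valued maps then give $\nabla W(z)+\nabla W(-z)=2\nabla W(0)$. This condition thus fails unless $W$ is even up to a linear term, that is, unless the game has a potential.

\subsection{Best-reply iteration: contraction and cycles}

We now take $\tau=0$, $\Phi=0$ and $\ell\le s$, so that $W$ is convex. The best-reply map of~\cite[Section~5]{BC} acts on $\D$ by
\[
\T\nu:=(\id+\nabla W*\nu)^{-1}_\#\mu.
\]
Let
\[
b_d:=\frac{2+\sqrt{2d(d-1)}}{d+1}.
\]

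\begin{thm}[Thresholds for the best-reply map]\label{best}
In this class of games, the following holds.
\begin{itemize}
\item[(i)] If $\sqrt2\,\ell<1+s$, the $\W_2$-Lipschitz constant of $\T^n$ tends to $0$ geometrically. In particular, the iterates converge to the equilibrium from any initial measure.
\item[(ii)] If $\sqrt2\,\ell>1+s$, there is a game for which the Lipschitz constant of $\T^n$ grows at least geometrically, both for $\W_1$ and for $\W_2$.
\item[(iii)] If $b_d\,\ell>1+s$, there is a game for which $\T$ has orbits of period two.
\end{itemize}
Moreover $b_d>C_d$, so such cycles occur in games with a unique equilibrium.
\end{thm}

\begin{proof}
(i) Let $\beta:=\ell/(1+s)\le\theta$. Let $h$ be the difference of two random vectors with laws $\nu_1$ and $\nu_2$, and let $h_+(x)$ be the difference of the best replies of type $x$ to these laws. The first-order conditions give
\[
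|h_+(x)-\theta\bar h|\le\beta\,\E|h_+(x)-h|,
\]
where $x$ is fixed in the expectation. Denote the variances of $h$ and $h_+$ by $v$ and $v_+$. Squaring and integrating in $x$, we get
\[
v_++|\bar h_+-\theta\bar h|^2\le\beta^2\big(v_++v+|\bar h_+-\bar h|^2\big).
\]
Now $|a-\theta b|^2=\theta|a-b|^2+(1-\theta)|a|^2-\theta(1-\theta)|b|^2$, and $\beta^2\le\theta$. Hence
\[
(1-\beta^2)v_++(1-\theta)|\bar h_+|^2\le\beta^2v+\theta(1-\theta)|\bar h|^2.
\]
The quantity $(1-\beta^2)v+(1-\theta)|\bar h|^2$ is equivalent to $\E|h|^2$. Each step multiplies it by at most $\max\{\theta,\beta^2/(1-\beta^2)\}<1$. It suffices to start from an optimal coupling and to iterate. The equilibrium exists by Theorem~\ref{exist}.
\smallskip

(ii) Choose $\ell'<\ell$ and $\varrho>1$ with $(1+s)\varrho=\ell'\sqrt{1+\varrho^2}$. Let $L$ be given by Lemma~\ref{glue} for $r=4$, and let $e_1,e_2$ be orthonormal. For $i\in\{-1,1\}$ and integers $k\le0$, put
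\[
y_i:=3L\,i\,e_1,\qquad a_k:=\frac{3L\,\theta^k}{(1-\theta)^2}\,e_2,\qquad
u_k:=\begin{cases}\varrho^ke_1&k\text{ even,}\\ \varrho^ke_2&k\text{ odd.}\end{cases}
\]
For $k<0$ we have $\ell'|u_{k+1}\pm u_k|=(1+s)|u_{k+1}|$. So there are symmetric matrices $B^k_{ij}$ of norm $\ell'$, depending only on $k$ and on the product $ij$, such that
\[
B^k_{ij}(iu_{k+1}-ju_k)=-(1+s)\,i\,u_{k+1}.
\]
We prescribe $B^k_{ij}$ at the point $y_i-y_j+a_{k+1}-a_k$. Distinct points of this family are at least $3L$ apart, so Lemma~\ref{glue}(a) provides $\Psi$. Let $\mu$ be uniform on the two unit balls centred at $(1+s)y_{\pm1}$.

Let $t\in[0,1]$. Suppose that $\nu$ consists of two clusters of mass $1/2$, with barycentres $y_j+a_k+tju_k$, each within distance $1$ of its barycentre. Since $(1+s)a_{k+1}=sa_k$, we find for $|v|\le1$
\[
(\id+\nabla W*\nu)(y_i+a_{k+1}+tiu_{k+1}+v)=(1+s)y_i+M_kv,
\]
where $M_k:=(1+s)\id+\frac12\sum_jB^k_{ij}\ge\id$. So $\T\nu$ has the same form, with $k+1$ in place of $k$, and the shapes of its clusters do not depend on $t$. Start at $k=-n$ from two such measures with the same shapes, one with $t=0$ and one with $t=1$. They are at $\W_2$-distance at most $\varrho^{-n}$. Their images by $\T^n$ are at $\W_1$-distance at least $1$, as the test function $|y\cdot e_1|$ shows.
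\smallskip

(iii) Let $g_1,\dots,g_{d+1}$ be the vertices of a regular simplex inscribed in the unit sphere, and $w_i:=1/(d+1)$. Then $\sum_jw_jg_j=0$ and $\sum_jw_j|g_i+g_j|=b_d$. Put $\ell':=(1+s)/b_d<\ell$. Choose symmetric matrices $B_{ij}$ of norm $\ell'$ with $B_{ij}(g_i+g_j)=-\ell'|g_i+g_j|\,g_i$, taking $B_{ii}=-\ell'\id$ for all $i$. The matrices $A_{ij}:=s\,\id+B_{ij}$ satisfy
\[
g_i+\sum_jw_jA_{ij}(g_i+g_j)=0.
\]
Build $W$, $\nu^t$ and $G^t$ from these data as in the proof of Theorem~\ref{sharp}, and set $\mu:=(\nabla G^0)_\#\nu^0$. This time $\nabla G^t(y_i-tg_i+v)=\nabla G^0(y_i+v)$, so $\T\nu^t=\nu^{-t}$ for all small $t$.
\smallskip

Finally, $b_2=4/3>C_2$ by Theorem~\ref{C2}. Let $d\ge3$. The variable $\omega\cdot\omega'$ is symmetric with variance $1/d$, so
\[
C_d=m_d=\sqrt2\,\E\sqrt{1-\omega\cdot\omega'}\le\sqrt2\Big(1-\frac1{8d}\Big).
\]
Since $\sqrt{d(d-1)}\ge d-\frac12-\frac1{8(d-1)}$, we conclude that
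\[
\frac{d+1}{\sqrt2}\,(b_d-C_d)\ge\sqrt2-\frac{11}8-\frac1{8d(d-1)}>0.\qedhere
\]
\end{proof}

In $\R^3$, for interactions of arbitrary strength, some iterate of $\T$ is thus always a contraction exactly when $\kappa\le3+2\sqrt2$. Cycles occur for $\kappa>3+2\sqrt3$, while the equilibrium remains unique up to $\kappa=7$. We do not know whether the iterates always converge between the first two values.

Small gradient steps, on the other hand, converge whenever $C_d\,\ell<1+s$. Indeed, by~\eqref{key}, $\A$ is then strongly monotone for the scalar product $\E[h\cdot k]-\theta\,\bar h\cdot\bar k$. It is also Lipschitz. So $T\mapsto T-\eta\A(T)$ is a contraction for small $\eta>0$, and its fixed point is the equilibrium.

\begin{thebibliography}{99}
\bibitem{AS} M. Abramowitz and I. A. Stegun, \emph{Handbook of Mathematical Functions}, National Bureau of Standards, 1964.
\bibitem{Ahuja} S. Ahuja, \emph{Wellposedness of mean field games with common noise under a weak monotonicity condition}, SIAM J. Control Optim., 54 (2016), pp.~30--48.
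\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.
\bibitem{Aumann} R. Aumann, \emph{Markets with a continuum of traders}, Econometrica, 32 (1964), pp.~39--50.
\bibitem{BC} A. Blanchet and G. Carlier, \emph{Remarks on existence and uniqueness of Cournot-Nash equilibria in the non-potential case}, Math. Financ. Econ., 8 (2014), pp.~417--433. Numbering as in arXiv:1405.1354.
\bibitem{BCpot} A. Blanchet and G. Carlier, \emph{Optimal transport and Cournot-Nash equilibria}, Math. Oper. Res., 41 (2016), pp.~125--145.
\bibitem{Brenier} Y. Brenier, \emph{Polar factorization and monotone rearrangement of vector-valued functions}, Comm. Pure Appl. Math., 44 (1991), pp.~375--417.
\bibitem{BLRS} A. Buja, B. F. Logan, J. A. Reeds and L. A. Shepp, \emph{Inequalities and positive-definite functions arising from a problem in multidimensional scaling}, Ann. Statist., 22 (1994), pp.~406--438.
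\bibitem{DTX} A. Dumitrescu, C. D. T\'oth and G. Xu, \emph{On stars and Steiner stars. II}, arXiv:0806.4858.
\bibitem{GMMZ} W. Gangbo, A. R. M\'esz\'aros, C. Mou and J. Zhang, \emph{Mean field games master equations with non-separable Hamiltonians and displacement monotonicity}, Ann. Probab., 50 (2022), pp.~2178--2217.
\bibitem{GM} P. J. Graber and A. R. M\'esz\'aros, \emph{On monotonicity conditions for mean field games}, J. Funct. Anal., 285 (2023), 110095.
\bibitem{Harks} T. Harks, \emph{Monotonicity, uniqueness and Frank--Wolfe dynamics in atomic splittable congestion games}, arXiv:2607.17684.
\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math., 2 (2007), pp.~229--260.
\bibitem{MasColell} A. Mas-Colell, \emph{On a theorem of Schmeidler}, J. Math. Econom., 13 (1984), pp.~201--206.
\bibitem{McCann} R. J. McCann, \emph{A convexity principle for interacting gases}, Adv. Math., 128 (1997), pp.~153--179.
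\bibitem{Rosen} J. B. Rosen, \emph{Existence and uniqueness of equilibrium points for concave $n$-person games}, Econometrica, 33 (1965), pp.~520--534.
\bibitem{Schmeidler} D. Schmeidler, \emph{Equilibrium points of nonatomic games}, J. Stat. Phys., 7 (1973), pp.~295--300.
\bibitem{Schoenberg} I. J. Schoenberg, \emph{Metric spaces and positive definite functions}, Trans. Amer. Math. Soc., 44 (1938), pp.~522--536.
\end{thebibliography}

\end{document}
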